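# Who can be infected? Undecidability in a game-theoretic epidemic on weighted networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the epidemic model of Karmakar, Podder, Roy and Sadhukhan, randomly chosen agents adjust their social activity by best response, and an agent is infected when activity times exposure exceeds immunity. We ask which agents of a finite undirected network with rational weights have a positive probability of ever being infected. We assume one initial case, a common rational immunity $\tau\in(0,1)$ and a common rational initial action $a$. For $a=1$ the question can be answered in polynomial time. For every $a<1$ and every $\tau$ it is undecidable, even for a fixed number of agents depending only on $a$ and $\tau$. The support of the final size distribution is then not computable either. Yet on every network of $n$ agents the infected set is final after $O(n^2\log n)$ epochs with high probability.

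## 1. Introduction

### 1.1. Overview of the paper

Karmakar, Podder, Roy and Sadhukhan [7] introduced an epidemic in which each agent chooses a level of social activity in $[0,1]$. In every epoch one random agent revises this action. An infected agent resumes full activity, and a healthy one takes the largest action that is safe at that moment. The model is defined on any undirected weighted graph. For equal weights, and for most values of the immunity $\tau$ and the initial action $a$, they compute the law of the final infected set. Their formulas show in particular which outcomes are possible.

We keep their assumptions on the agents, allow unequal weights, and ask the coarsest question about this law: *can a given agent be infected at all?* The population is finite, nobody recovers, and the epidemic ends quickly, so one might expect a finite search to decide it.

This is true when $a=1$ and false for every rational $a<1$. From any integer polynomial we construct a network in which a designated agent can be infected if and only if the polynomial has an integer zero.

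The construction uses three features of this model.

1. Between infections, healthy neighbours raise their actions in response to one another. Six agents on a cycle can store an arbitrary positive integer in this way.
2. Exposure is a ratio, so a best response performs a division. Chains of best responses evaluate polynomials.
3. Infection can cross an edge in every epoch, while only one agent moves. Races between fronts of infection can therefore certify who moved when.

The main difficulty is that the order of moves is arbitrary and every edge acts in both directions. We must show that no order of moves reaches the designated agent unless a zero exists.

### 1.2. A brief review of related literature

The closest hardness results for contagion concern models with finitely many states. Shapiro and Delgado-Eckert [12] show that computing an individual's infection probability in an SIR network is NP-hard. Ascone, Montealegre and Ríos-Wilson [1] study bootstrap percolation under random sequential updates. They determine when the possibility of infection by a deadline is NP-complete and when its probability is #P-complete. Jaggard, Lutz, Schapira and Wright [6] prove that convergence of asynchronous dynamics with succinctly described reactions is PSPACE-complete. All these problems are decidable.

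Undecidability is classical for threshold questions about probabilistic automata [10], also in fixed dimension [4]. There the input supplies the matrices to be multiplied, whereas here the update rule is prescribed and only a symmetric weight matrix is free. Baeumer and Kresin [2] recently proved that stationarity of signed ReLU Hawkes processes is undecidable. We know of no earlier undecidability result for an irreversible epidemic in a finite population.

From number theory we use the Davis–Putnam–Robinson–Matiyasevich theorem [8] and a definability theorem of J. Robinson [11]. Counting with powers of a Jordan block is a familiar device in reductions from Hilbert's tenth problem (see [3]), as is writing signed quantities as differences. The set that appears when $a=1$ is the usual threshold closure, as in Morris [9].

### 1.3. Organization of the paper

Section 2 describes the model and Section 3 states the main results. Section 4 explains what simulation can and cannot determine, and Section 5 lists open questions. All proofs are in the appendices.

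## 2. Formal description of the model

A *network* consists of agents $N=\{1,\dots,n\}$ and weights $g_{ij}=g_{ji}\ge0$, with $g_{ii}=0$. Agents joined by a positive weight are *neighbours*. Only ratios of weights matter, so any network can be rescaled to have weights in $[0,1]$, as in [7].

A state consists of the infected set $I$ and the actions $a_i\in[0,1]$. Agents outside $I$ are *healthy*. Initially $I=\{1\}$ and all actions equal $a$. Every agent has immunity $\tau\in(0,1)$. Put
$$X_i=\sum_{j\in I}g_{ij}a_j,\qquad Y_i=\sum_{j\notin I}g_{ij}a_j,\qquad c_i=\tau\Big(1+\frac{Y_i}{X_i}\Big),\qquad \theta=\frac{1-\tau}{\tau},$$
with $c_i=\infty$ when $X_i=0$. We call $c_i$ the *cap* of $i$. It equals $\tau/r_i$, where $r_i$ is the viral exposure of [7]. A healthy agent is *exposed* if it has an infected neighbour, and *overexposed* if $a_i>c_i$.

Epoch $t\ge0$ starts in state $S_t$. One agent *moves* to its best response, which is $1$ if it is infected and $\min\{1,c_i\}$ otherwise [7, Lemma 2.1]. This gives the intermediate state $\hat S_t$. All agents overexposed in $\hat S_t$ then become infected, giving $S_{t+1}$.

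The sequence of movers is the *schedule*. Under $\mathbb P$ its terms are independent and uniform on $N$, so every finite schedule has positive probability. The final infected set is $I(S_\infty)$.

Let $T_i=\min\{t:i\in I(S_t)\}$, which may be infinite. "Before time $t$" refers to the states $S_s,\hat S_s$ with $s<t$. An infected agent is *clean* if its action was $1$ when it became infected. A clean agent never changes its action again.

**Observation 2.1.** The following are immediate from the definitions.

1. We have $c_i\ge\tau$, and $c_i\ge1$ if and only if $Y_i\ge\theta X_i$. Every action equals $a$ or is at least $\tau$.
2. A healthy agent that has never moved while exposed has action $a$ or $1$.
3. If $T_i=t+1$, then in epoch $t$ agent $i$ is exposed, does not move, and has action greater than $\tau$.

We use these facts without comment. The next lemma says that every infection is set off by something in the same epoch.

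**Lemma 2.2.**

(i) If a healthy agent lowers its action in epoch $t$, it has a neighbour $j$ with $T_j=t$.

(ii) If $T_i=t+1$, then $i$ has a neighbour $j$ such that $T_j=t$, or $j$ is infected and raises its action in epoch $t$, or $j$ is healthy and lowers its action in epoch $t$.

We call $j$ in (ii) a *cause* of the infection of $i$. The lemma is proved in Appendix A.

## 3. Main results

Throughout this section $a$, $\tau$ and all weights are rational.

### 3.1. Results when $0\le a<1$

**Theorem 3.1.** Fix $a\in[0,1)$ and $\tau\in(0,1)$. There is an algorithm that turns a polynomial $F$ with integer coefficients into a network for which the following are equivalent:

(i) $F$ has an integer zero;

(ii) $\mathbb P(n\in I(S_\infty))>0$;

(iii) $\mathbb P(|I(S_\infty)|=n-2)>0$.

The number $n$ of agents depends only on $a$, $\tau$, the number of variables of $F$ and a given bound on its degree.

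**Corollary 3.2.** For every such $a$ and $\tau$ there is an $n_0$ such that each of (ii) and (iii) is undecidable for networks with $n_0$ agents.

The proofs occupy Appendices B–D. Neither heterogeneous agents nor a growing population is needed: the only input is a symmetric matrix of fixed size.

### 3.2. Results when $a=1$

Let $\Gamma$ be the smallest set that contains agent $1$ and every $i$ with $\sum_{j\in\Gamma}g_{ij}>\tau\sum_jg_{ij}$. It can be found in polynomial time by adding agents one at a time.

**Theorem 3.3.** Let $a=1$. Then $\mathbb P(i\in I(S_\infty))>0$ if and only if $i\in\Gamma$. Moreover, the law of $I(S_\infty)$ has rational probabilities, which can be computed exactly.

The proof is in Appendix A. Thus the possibility of infection is decidable exactly when $a=1$. In that case healthy agents can only withdraw, and the process has finitely many reachable states. When $a<1$ they can return to activity in arbitrarily many small steps, and the order of those steps is recorded in their actions.

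## 4. Implications for simulation studies

Enumerating schedules for five agents, the authors of [7] observed that the limiting law is approached within a few epochs. A polynomial bound holds on every network.

**Theorem 4.1.** For every network, every $a\in[0,1]$, every $\tau\in(0,1)$ and every integer $k\ge1$,
$$\mathbb P\big(I(S_{nk})\ne I(S_\infty)\big)\le n^2e^{-k/n}.$$

The proof is in Appendix A. For rational data, enumeration therefore gives the limiting law to any prescribed additive error.

For $a<1$, Corollary 3.2 shows that no algorithm can approximate infection probabilities within a multiplicative factor. Nor is there a positive lower bound, computable from the network, for the nonzero infection probabilities. Together with Theorem 4.1, such a bound would decide whether they vanish.

## 5. Conclusion

With a common rational immunity and initial action, any initial distancing, however slight, makes the possibility of infection undecidable on weighted networks. No effective description of the support can therefore extend the formulas of [7] to all weights.

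Our networks use exactly tuned weights of very different sizes, and $n_0$ is very large. We do not know whether undecidability persists for weights in $\{0,1\}$ or on trees. It would also be interesting to know whether decidability returns when agents keep a fixed safety margin below their cap.

## Appendix A. Proofs of Lemma 2.2, Theorem 3.3 and Theorem 4.1

### A.1. Proof of Lemma 2.2

If $t=0$, the agent in question has a finite cap. It is therefore a neighbour of agent $1$, and $T_1=0$.

If $t\ge1$, the agent is not overexposed in $\hat S_{t-1}$. It is overexposed in $S_t$ in case (i), and in $\hat S_t$ in case (ii). From $\hat S_{t-1}$ to $S_t$, only the status of agents with $T_j=t$ changes. From $S_t$ to $\hat S_t$, only the mover's action changes. Both claims follow because the cap is nondecreasing in $Y_i$ and nonincreasing in $X_i$. ∎

### A.2. Proof of Theorem 3.3

While all agents outside $\Gamma$ are healthy with action $1$, each $i\notin\Gamma$ satisfies
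$$Y_i\ge\sum_{j\notin\Gamma}g_{ij}\ge\theta\sum_{j\in\Gamma}g_{ij}\ge\theta X_i.$$
By induction they stay healthy with action $1$. Conversely, if agent $1$ is chosen in the first $n$ epochs, all actions remain $1$ and the infected set grows to $\Gamma$.

As long as no healthy agent has raised its action, no cap has increased. A healthy agent's action is $1$ or one of its earlier caps, so a first raise never occurs. The state thus changes only through an infection, a raise by an infected agent, or a lowering. Each kind occurs in at most $n$ epochs, the last by Lemma 2.2(i).

The reachable states therefore form a finite set, which can be listed. The process is a finite Markov chain with rational transition probabilities, and its absorption probabilities solve a rational linear system. ∎

### A.3. Proof of Theorem 4.1

Cut time into consecutive rounds, each ending as soon as every agent has moved in it. Suppose a round occupies epochs $s,\dots,t-1$ and $I(S_s)=I(S_t)$. Then all infected agents have action $1$ in $S_t$, and no $T_j$ equals $t$. By Lemma 2.2 and induction, nobody is infected later.

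So the infected set is final after $n$ rounds. Each round lasts more than $k$ epochs with probability at most $n(1-1/n)^k$, and a union bound finishes the proof. ∎

## Appendix B. Enforcing a timetable

From now on $a<1$ and $\tau$ are fixed rationals, and all constants are rational. Choose $\beta$ with $\max\{a,\tau\}<\beta<1$, and put
$$(\kappa,\lambda)=\begin{cases}(\beta\theta/a,\ (1-\beta)\theta/2)&\text{if }a>0,\\ (0,\ \beta\theta)&\text{if }a=0.\end{cases}$$
Then $a\kappa+\lambda<\theta$. Since $\tau(1+\beta\theta)>\beta$, we can choose $\eta>0$ with
$$4\eta\le\beta,\quad 2\eta\le\lambda,\quad\theta\eta\le\tau,\quad\beta\theta+4\eta<\theta,\quad\tau\Big(1+\frac{\beta\theta}{1+4\eta}\Big)\ge\beta.\tag{B.1}$$

### B.1. The monitor

Suppose we are given:

- a network, the *core*, containing agent $1$;
- a set $P$ of at least two *probed* core agents, with $1\notin P$, and a distinguished $o\in P$;
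- for each $i\in P$, a weight $h_i>0$ and an integer *offset* $k_i$, with $k_o=0$ and $k_i\ge3$ otherwise;
- a finite set $B$ of integers at least $4$, containing $k_i+1$ for every $i\in P\setminus\{o\}$.

We attach further agents, called the *monitor*. Two of them are $H$ and $H'$. A *relay* with parent $p$ and weight $x$ is an agent joined to $p$ with weight $x$ and to $H$ with weight $\kappa x$. Its remaining edges will have total weight at most $\lambda x$.

**Lines.** For each $i\in P$ add a path of agents $p^i_k$, $k_i+1\le k\le L$, with $L$ specified below. The first is the *head* $i^*$, joined to its predecessor $i$ with weight $h_i$. Each later agent is a relay whose parent is its predecessor. The first relay has weight $(\beta-\tau)h_i$ and the second has $\lambda$ times that weight. Each further relay has $\lambda/2$ times the weight of its parent.

**Races.** A *race* from $p$ to $q$ consists of five new agents $R,J,D,Z,Z'$. We call $J$ the *judge*, and set
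$$g_{pR}=\omega/\theta,\qquad g_{RJ}=\omega,\qquad g_{JH}=\kappa\omega,\qquad g_{JD}=\eta^2\omega.$$
The agents $D,Z,Z'$ are relays with respective parents $q,J,Z$ and weights $\omega,\eta\omega,\lambda\eta\omega$.

The race of type $(i,j,k)$ runs from $p^i_{k-1}$ to $p^j_k$, and $k$ is its *slot*. Install a race $(o,o,k)$ for every $k\in B$. For each $i\in P\setminus\{o\}$ install races $(o,i,k)$ and $(i,o,k')$, assigning to all these races distinct consecutive slots starting from $\max B+3$. Let $L$ be the largest slot.

No race touches a head or a first relay. Take $\omega>0$ small enough that every relay satisfies its bound $\lambda x$.

**Target.** Let $K$ be the number of races. Join a new agent $V$ to every $Z'$ with weight $\nu=\lambda^2\eta\omega$. The *target*, numbered $n$, is joined only to $V$.

- If $a>0$, set $g_{VH}=(K-1)\theta\nu/a$ and $g_{Vn}=\theta\nu/2$.
- If $a=0$, set $g_{Vn}=(K-\frac12)\theta\nu$.

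Finally, join $H'$ only to $H$. If $a>0$, make $ag_{HH'}$ at least $\theta$ times the total of the other weights at $H$. If $a=0$, those other weights vanish, and we set $g_{HH'}=1$. By induction, $H$ and $H'$ always have cap at least $1$. They are never infected and never lower their actions.

**Proposition B.1.**

(a) If a schedule infects the target, there is an integer $T$ with the following properties. No core agent or head moves in an epoch $T+k$ with $k\in B$. For every $i\in P\setminus\{o\}$ we have $T_i=T+k_i$, and $i^*$ is unexposed before $T_i$ and has action $1$ in $\hat S_{T_i-1}$.

(b) Suppose that in $S_T$ the monitor is healthy, the judges and $H,H'$ have action $a$, and agent $1$ and the rest of the monitor have action $1$. Suppose the judge with slot $k$ moves in epoch $T+k$, and the monitor makes no other move in epochs $T,\dots,T+L$. As long as infections in $P$ follow the timetable $T_i=T+k_i$, no head is exposed before its core agent is infected. If the whole timetable is met, the schedule can be continued to infect the entire monitor except $H,H'$.

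### B.2. Proof of Proposition B.1(a)

**Step 1: the end of each race.** We have $T_V<T_n$. If $a=0$, the target has cap $\tau$ once $V$ is infected, so it must already have action $1$ in $\hat S_{T_V-1}$. Hence, for every $a$, we have $Y_V\ge(K-1)\theta\nu$ in that state. Since $V$ is overexposed there, $X_V>(K-1)\nu$, so every $Z'$ is infected. Each infection needs an infected neighbour, and therefore in every race
$$T_J<T_Z<T_{Z'}<T_V.$$

**Step 2: the relay rule.** *Let $y$ be a relay that becomes infected after its clean parent $p$. Suppose its other neighbours stay healthy and do not lower their actions before $T_y$. Then $T_y=T_p+1$, the relay is clean, and it has action $1$ in $\hat S_{T_p-1}$.*

The cause must be $p$, which gives $T_y=T_p+1$. So $y$ has not moved while exposed, and it has the same action, $a$ or $1$, in $\hat S_{T_p-1}$ and $\hat S_{T_p}$. Its cap exceeds $a$. This is clear for $a=0$, and for $a>0$ the edge to $H$ gives $c_y\ge\tau(1+\beta\theta)>\beta$. Hence its action is $1$.

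**Step 3: $T_p<T_R<T_J$ in each race from $p$ to $q$.** While $R$ and $Z$ are healthy, $X_J\le\eta^2\omega$. If $a>0$, or if $R$ or $Z$ has positive action, then (B.1) gives $c_J\ge1$. Otherwise $Y_J=0$ and $c_J\in\{\tau,\infty\}$. During this period, therefore,
$$a_J\in\{a,1\}\ \text{ if }a>0,\qquad a_J\in\{0,\tau,1\}\ \text{ if }a=0.\tag{B.2}$$
If $T_J\le T_R$, it follows that $a=0$, that $J$ is clean, and that $Z$ has action $0$ in $\hat S_{T_J-1}$. This contradicts the relay rule for $Z$, which applies because $Z'$ is unexposed before $T_Z$. Thus $T_R<T_J$. The only other neighbour of $R$ is $p$, so $T_p<T_R$.

**Step 4: what a race certifies.** *Suppose $p$ is clean, and $q$ is clean if $T_q<T_J$. Then $T_q<T_J$, and the judge moves in some epoch $s$ with $T_p<s\le T_q$.*

In epoch $T_R-1$ agent $R$ has positive action, so by Step 3 the judge does not lower its action. Hence $p$ causes the infection of $R$, and $T_R=T_p+1$. In $\hat S_{T_p}$ the action of $R$ is $a$ or $1$, and its cap is $\tau+(1-\tau)a_J>a$. So $R$ is clean, and $a_J<1$ in $S_{T_R}$.

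By (B.2), this action of $J$ equals $a$ if $a>0$ and is at most $\tau$ if $a=0$. It can never exceed $c_J$, since for $a>0$ the edge to $H$ and (B.1) give $c_J\ge\beta$. Thus $J$ does not lower its action in epoch $T_R$. To become infected, it must move in some epoch $s$ with
$$T_R\le s<t:=T_J-1.$$

Neither $R$, $Z$ nor $H$ can be the cause in epoch $t$, so $D$ is.

*Case 1: $D$ is healthy and lowers its action in epoch $t$.* Then $T_q=t$ by Lemma 2.2(i).

*Case 2: $T_D\le t$.* Then $T_q<T_D$, so $q$ is clean. By Lemma 2.2(i), the only epoch before $T_D$ in which $J$ could lower its action is $T_R$, which we have excluded. The relay rule shows that $D$ is clean and $T_D=T_q+1$. As $D$ is the cause, $t=T_D$.

In both cases $T_q\le t\le T_q+1$, which proves the claim.

**Step 5: infection runs forward along the lines.** We prove the following statements together, by induction on the infection time of the agent concerned.

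- Every judge is infected after both ends $p,q$ of its race.
- Every infected line agent is infected after its predecessor. Until then its successor, and the agents $R,D$ attached to it, are unexposed.
- Every head that becomes infected has its action in $[0,\beta]\cup\{1\}$ at all times. Every infected line relay is clean.

For a judge, apply Steps 3 and 4 with the induction hypothesis.

For a line agent $y$, let $U$ consist of the later agents on its line, together with all agents $R,D$ attached to them or to $y$. The neighbours of $U$ outside $U$ are among $y$, $H$ and the judges of those races. If such a judge were infected before $T_y$, the induction hypothesis would show that both ends of its race, and then $y$ itself, were infected earlier still. This is impossible. So nobody in $U$ is exposed before $T_y$. The predecessor of $y$ is therefore infected before $y$ and is the cause. There are three cases.

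*Case 1: $y=i^*$.* Once infected, $i$ has action greater than $\tau$. So while the head is exposed,
$$c_{i^*}\le\tau+\tau\frac{(\beta-\tau)h_i}{\tau h_i}=\beta.\tag{B.3}$$
Its action thus lies in $[0,\beta]\cup\{1\}$.

*Case 2: $y$ is a first relay, of weight $x$.* In epoch $T_y-1$ the head is newly infected or raises its action. Hence $X_y\le\beta x$ in all earlier epochs. Also $Y_y$ is either $0$ or at least $\beta\theta x$, because of $H$ if $a>0$ and the unexposed second relay if $a=0$. So the action of $y$ lies in $\{a,\tau,1\}$. Its cap is at least $\max\{a,\tau\}$, as in Step 2, so $y$ is clean.

*Case 3: $y$ is a later relay.* The relay rule applies.

**Step 6: the timetable.** Each line contains an end of a race, so its first two relays are infected. By the relay rule, the infected relays on line $i$ satisfy $T_{p^i_k}=\Delta_i+k$ for a constant $\Delta_i$.

Step 4 applied to the races $(o,i,k)$ and $(i,o,k')$ gives $\Delta_o\le\Delta_i\le\Delta_o$. Call the common value $T$. Applied to $(o,o,k)$, it shows that a judge moves in epoch $T+k$ for every $k\in B$.

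Fix $i\ne o$ and put $t=T+k_i+1$. The first relay $y$ of line $i$, of weight $x$, is overexposed in $\hat S_t$. Its successor has action $1$ there by the relay rule, so $Y_y\ge\beta\theta x$. The head's action in $\hat S_t$ therefore exceeds $\beta$, and so equals $1$.

The head does not move in epoch $t$, because $k_i+1\in B$. Since it causes the infection of $y$, we get $T_{i^*}=t$. It then does not move in epoch $t-1$ either. So it has action $1$ in $\hat S_{t-2}$ without being overexposed, and (B.3) shows that $i$ is healthy there. Hence $T_i=t-1$. By Step 5, the head is unexposed before this time. ∎

### B.3. Proof of Proposition B.1(b)

We follow the process forward in time. A head is overexposed as soon as its core agent is infected, by (B.3). A relay is overexposed as soon as its parent is infected with action $1$, because $a\kappa+\lambda<\theta$. Thus $p^i_k$ is infected at time $T+k$.

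In the race with slot $k$, agent $R$ has cap $\tau+(1-\tau)a<1$ in epoch $T+k-1$ and is infected at time $T+k$. The judge is first exposed then. It moves to its cap, which is below $1$ because $Y_J\le(a\kappa+2\eta)\omega<\theta\omega$. The infection of $D$ at time $T+k+1$ lowers this cap, so the judge is infected at time $T+k+2$.

The target and $H$ contribute $(K-\frac12)\theta\nu$ to $Y_V$. Hence $V$ is overexposed exactly when every $Z'$ is infected. In particular, infection never enters a line from a race.

After time $T+L+2$, let each judge move once more, and then choose agent $1$ repeatedly. All the agents $Z,Z'$, then $V$, and then the target become infected. ∎

## Appendix C. A few arithmetic lemmas

Choose a negative power $\delta$ of $2$ such that
$$4\delta\le1-\tau,\qquad\text{and}\qquad\frac{\tau}{1-3\delta}<a+\tau(1-a)\ \text{ if }a>0.\tag{C.1}$$
Choose $M$ so that $\tau$, $2$ and $1\pm\delta$ are units of $\Lambda=\mathbb Z[1/M]$. These choices do not depend on $F$.

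We use the following theorem of Robinson [11]; see also [5]. *For each prime $p$ there is an integer polynomial $G_p$ such that a rational $x$ has denominator prime to $p$ if and only if $G_p(x,\cdot)$ has a rational zero.* The next lemma is a standard consequence.

**Lemma C.1.** From $F$ one can compute an integer polynomial $Q(y_1,\dots,y_r)$ and a bound $d\ge1$ on its degree with two properties. If $F$ has an integer zero, then $Q$ has a zero in positive integers. If $Q$ has a zero in $\Lambda^r$, then $F$ has an integer zero. The numbers $r,d$ depend only on $M$, the number of variables of $F$ and the bound on its degree.

*Proof.* Form $F(x)^2+\sum_j\sum_{p\mid M}G_p(x_j,\cdot)^2$, with separate auxiliary variables in each term. Replace each auxiliary variable by an expression $v_0/(1+v_1^2+\dots+v_4^2)$ and clear the positive denominators. Then replace every variable by a difference of two variables.

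The first property follows from the four-square theorem. The second holds because an element of $\Lambda$ with denominator prime to $M$ is an integer. ∎

### C.1. Storing integers

There will be $\rho=6r+2$ agents called *registers*. A *word* is a nonempty sequence of at most $2d\rho$ registers. Let $m$ be twice the total length of all words. Choose a negative power $w$ of $2$ with $(m+1)w\le\delta$. Then choose a positive power $\varepsilon$ of $\delta$ with $1/(1-\varepsilon)<1+w$.

The registers form one pair and $r$ hexagons. The pair $f_0,f_0'$ is joined with weight $\varepsilon$. Each hexagon has agents $f_1,f_2,f_3,f_1',f_2',f_3'$ in cyclic order. Its edges $f_3f_1'$ and $f_3'f_1$ have weight $\delta^2$, and its other four edges have weight $\delta$.

Every register is joined to agent $1$ with weight $\tau$. Its remaining neighbours, called *external*, are specified in Appendix D. Their weights will lie in $\Lambda$ and be at least $w$. If $a>0$, the total weight at each register will be $1$.

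Write $u_i=(a_i-a)/(\tau(1-a))$ for the normalized action of $i$. Define
$$E_0=1-(1-\varepsilon)u_{f_0},\qquad E_l=\frac{u_{f_2}-u_{f_2'}}{(1+\delta)(1-\delta^2)}\quad\text{in hexagon }l.$$

**Lemma C.2.** Consider an initial period in which the registers and their external neighbours are healthy, and the latter have actions in $\{a,1\}$.

(a) Throughout this period $E_1,\dots,E_r\in\Lambda$, and $E_0$ is either negative or a power of $\varepsilon$.

(b) Suppose agent $1$ has action $1$, while the registers and their external neighbours have action $a$. For any positive integers $y_1,\dots,y_r$, finitely many register moves achieve $E_0>0$, $E_l=y_lE_0$ for all $l$, and $u_i\ge1+\varepsilon$ for every register $i$.

*Proof.* Inductively, all the actions involved are at least $a$. While agent $1$ has action $a$, a register has $Y_i\ge(1-\tau)a=\theta X_i$, so a move gives $u_i=1/\tau$. Once agent $1$ has action $1$, we have $c_i=\tau+Y_i$, and a move gives
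$$u_i\leftarrow\min\Big\{\frac1\tau,\ 1+\sum_{j\ne1}g_{ij}u_j\Big\}.\tag{C.2}$$

(a) These updates preserve $\Lambda$. We claim that both values in the pair stay in
$$\Big\{\frac{1-\varepsilon^k}{1-\varepsilon}:k\ge0\Big\}\cup\Big(\frac1{1-\varepsilon},\infty\Big).$$
A move lands in the interval if agent $1$ has action $a$, if an external neighbour of the mover has action $1$, or if the partner's value is in the interval. Otherwise it gives the term of the sequence following the partner's. This proves the claim, and with it (a).

(b) All values stay below $1/(1-2\delta)<1/\tau$, so the minimum in (C.2) is inactive. In a hexagon, *double move $k$* means moving $f_k$ and then $f_k'$, which are not neighbours. Put $\Delta_k=u_{f_k}-u_{f_k'}$.

Given $j\ge0$, make $j+1$ double moves alternating between $2$ and $3$ and ending with $2$. Then move $f_3$ alone. The values written are the successive partial sums of $1+\delta+\delta^2+\cdots$. We obtain $\Delta_2=0$ and $\Delta_3=(1+\delta)\delta^j$.

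A *sweep* consists of the double moves $1,2,3$. They act in turn by
$$\Delta_1\leftarrow\delta\Delta_2-\delta^2\Delta_3,\qquad\Delta_2\leftarrow\delta\Delta_1+\delta\Delta_3,\qquad\Delta_3\leftarrow\delta\Delta_2-\delta^2\Delta_1.$$
Their composition is
$$(\Delta_2,\Delta_3)\mapsto\big(\delta^2\Delta_2+\delta(1-\delta^2)\Delta_3,\ \delta^2\Delta_3\big).$$
After $y_l$ sweeps, therefore, $E_l=y_l\delta^{2y_l-1+j}$, and all six values are at least $1+\delta$.

In the pair, $k\ge3$ alternating moves ending with $f_0$ give $E_0=\varepsilon^k$, with both values at least $1+\varepsilon$. Take $k$ large, and in each hexagon choose $j$ with $\delta^{2y_l-1+j}=\varepsilon^k$. ∎

### C.2. The two tests

Let $x_i$ denote the register actions, and put $\xi_i=1/(1+\eta x_i)$. The expressions
$$\Phi_1=E_0,\qquad\Phi_2=-\big(E_0^d\,Q(E_1/E_0,\dots,E_r/E_0)\big)^2$$
are polynomials of degree at most $2d$ in $x$. For $\alpha=1,2$, it follows that $\Psi_\alpha=\Phi_\alpha\prod_i\xi_i^{2d}$ is a polynomial of degree at most $2d\rho$ in $\xi$. It has the same sign as $\Phi_\alpha$.

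For a word $\sigma=(i_1,\dots,i_k)$, define $z_\sigma=z_k$ by
$$z_0=0,\qquad z_j=\tau+\tau\xi_{i_j}\big(\beta\theta+\eta+\eta z_{j-1}+\eta a\mathbf 1_{j<k}\big).\tag{C.3}$$
The top-degree part of $z_\sigma$ is a positive multiple of $\xi_{i_1}\cdots\xi_{i_k}$. By induction on degree, we can compute rational coefficients with
$$\Psi_\alpha=\gamma_\alpha+\sum_\sigma\gamma_{\alpha\sigma}z_\sigma.\tag{C.4}$$

## Appendix D. Proofs of Theorem 3.1 and Corollary 3.2

### D.1. The core

Put $W=w/\eta$ and $\ell=6+3m$. Choose $\mu>0$ such that, for $\alpha=1,2$,
$$\mu(1+1/\theta)\Big(|\gamma_\alpha|+\sum_\sigma|\gamma_{\alpha\sigma}|\Big)<w.$$
Besides agent $1$ and the registers, the core contains $m$ *gates*, two *detectors*, a path $e_0,\dots,e_{\ell+9}$ called the *spine*, and three *starters*. The gates will compute (C.3), the detectors will test the sign of (C.4), and the spine will pace them.

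**Gates.** For each $\alpha$ and each word $\sigma=(i_1,\dots,i_k)$, take a chain of $k$ gates. Join consecutive gates with weight $w$, and join the $j$th gate to register $i_j$ with weight $w$.

Number all gates $1,\dots,m$, increasingly along each chain. Gate number $j$ is joined with weight $W$ to its *driver* $e_{6+3j}$.

A chain is *negative* if $\gamma_{\alpha\sigma}<0$, and *positive* otherwise. Its *closer* is $e_{\ell+3}$ if it is negative and $e_{\ell+9}$ if it is positive. Every gate except the last is joined to the closer with weight $w$. The last is joined to detector $\alpha$ with weight $w_{\alpha\sigma}$ and to the closer with weight $w-w_{\alpha\sigma}>0$. Here $w_{\alpha\sigma}=\mu\gamma_{\alpha\sigma}$ for a positive chain and $w_{\alpha\sigma}=\mu|\gamma_{\alpha\sigma}|/\theta$ for a negative one.

**Detectors.** Each detector is also joined to its driver $e_{\ell+6}$ with weight $W$, and to $e_{\ell+9}$ with weight $w$.

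**Spine.** Agent $e_k$ is joined to its driver $e_{k-1}$ with a weight $W_k$ chosen below. The driver of $e_0$ is the starter $b_3$.

**Probes.** The probed agents are as follows.

| Agents | Head weight | Offset |
|---|---|---|
| $e_k$ with $3\mid k$ | $\beta\theta W_k$ | $k$ |
| registers | $w$ | $7$ |
| gates of negative chains | $\beta\theta W$ | $\ell+4$ |
| gates of positive chains | $\beta\theta W$ | $\ell+10$ |
| detector $\alpha$ | $\theta W-w+\mu\gamma_\alpha$ | $\ell+10$ |

Take $o=e_0$ and $B=\{4,\dots,\ell+11\}\setminus\{9,12,\dots,\ell\}$. These data meet the requirements of §B.1.

**Remaining weights.** The edges from a register to other registers, to gates and to its head have total weight at most $3\delta$. Join each register to $e_6$ as well. If $a>0$, use the weight that brings its total to $1$, which is at least $\delta$ by (C.1). If $a=0$, use weight $1/\varepsilon$. The external weights are then as promised in §C.1.

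Choose $W_{\ell+9},\dots,W_0$ in that order, each so large that the edges at $e_k$ other than those to its driver and head total at most $4\eta W_k$.

For the starters $b_1,b_2,b_3$, set
$$g_{b_2b_3}=W_0,\qquad g_{b_1b_3}=W',\qquad g_{b_1b_2}=\beta\theta W'',\qquad g_{1b_1}=W''.$$
Choose $W'$ and then $W''$ so large that
$$\tau(1+2W_0/W')\le\beta,\qquad\beta\theta W''+W'<\theta W'',\qquad W_0<\beta\theta^2W''.\tag{D.1}$$

Attaching the monitor completes the network. Every choice is effective, and the number of agents depends only on $r$ and $d$.

Consider a gate, detector or probed spine agent with driver weight $\bar W$. Its head has weight at least $\beta\theta\bar W$, with equality except for detectors. Its other edges total at most $4\eta\bar W$. So (B.1) gives two rules, the second of which also covers unprobed spine agents.

- **(R1)** If its head is healthy with action $1$, its cap is at least $\beta$. If its driver is also healthy, its cap is at least $1$.
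- **(R2)** A gate or spine agent whose driver is infected with action $1$ has cap less than $1$.

### D.2. Proof that (ii) implies (i)

Take a schedule that infects the target, and let $T$ be given by Proposition B.1(a). Call the epochs $T+4,\dots,T+\ell+11$ the *window*.

**Step 1: the spine.** An unprobed spine agent has only its two spine neighbours. Hence $T_{e_k}\ge T+k$ for all $k\ge3$.

A probed $e_k$ with $k\ge6$ is thus unexposed before $T+k-1$, and it does not move in that epoch. Its action at infection is $a$ or $1$. Its head is then healthy with action $1$, so (R1) shows that $e_k$ is clean.

**Step 2: the moves in the window.** By Proposition B.1(a) and (R1), gate $j$ is infected with action greater than $a$, so it moves before its infection. Let $t_j$ be the epoch of its last such move.

This move cannot both precede epoch $T+6+3j$ and give action $1$. Otherwise, by (R2), the gate would be infected by time $T+\ell+1$, contrary to its offset.

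Gates are unexposed before $T+7$, so $t_j\ge T+7$. Since $t_j-T\notin B$, the $m$ distinct epochs $t_j$ are exactly $T+9,T+12,\dots,T+\ell$. Consequently no other move of a core agent or head occurs in the window.

It follows that the agents $e_6,e_9,\dots,e_{\ell+9}$ and the heads of all gates and detectors have action $1$ throughout the window. By (R1), a move of gate $j$ in the window before epoch $T+6+3j$ would give action $1$. Hence $t_j\ge T+6+3j$ for every $j$, which forces
$$t_j=T+6+3j.$$

A detector is unexposed before the window and does not move in it. Its action is therefore $a$ or $1$. It is infected at time $T+\ell+10$, so (R1) shows that its action is $1$.

**Step 3: the values of the gates.** Let $x_i$ be the register actions, which are constant in the window. By (R2), each gate moves exactly to its cap, which is below $1$.

At that moment the next gate of the chain, if there is one, has action $a$ or $1$. If it had action $1$, it would lower its action at its own move. Nothing else changes in the neighbourhood of the earlier gate between these two moves. That gate would then be infected by time $T+\ell+1$, which is too early. So the next gate has action $a$.

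Therefore, when the $j$th gate of a chain with word $(i_1,\dots,i_k)$ moves, it sees
$$X=W+wx_{i_j},\qquad Y=\beta\theta W+w+wz_{j-1}+wa\mathbf 1_{j<k}.$$
By induction it takes the value $z_j$ in (C.3). The last gate takes the value $z_\sigma$.

**Step 4: the tests.** In $\hat S_{T+\ell+6}$ the infected neighbours of detector $\alpha$ are its driver and the last gates of its negative chains. By (C.4), it has
$$Y-\theta X=\mu\gamma_\alpha+\mu\sum_\sigma\gamma_{\alpha\sigma}z_\sigma=\mu\Psi_\alpha.\tag{D.2}$$
It has action $1$ and is not overexposed. Hence $\Phi_1\ge0$ and $\Phi_2\ge0$.

Before the window, the registers are healthy and their external neighbours are unexposed. Lemma C.2(a) therefore applies to $x$. Since $E_0=\Phi_1\ge0$, it is a power of $\varepsilon$, and so a unit of $\Lambda$. Now $\Phi_2\ge0$ says that $Q$ vanishes at $(E_1/E_0,\dots,E_r/E_0)\in\Lambda^r$. By Lemma C.1, $F$ has an integer zero.

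### D.3. Proof that (i) implies (iii)

Let $y$ be a zero of $Q$ in positive integers. We construct a finite schedule. Once agent $1$ has action $1$, to *wait* means to choose agent $1$.

**Step 1: the starters.** Move $b_2,b_1,b_3,e_0,e_0^*$ in this order. All take action $1$, and nobody is infected. Indeed, from $\hat S_0$ onwards $b_1$ has $Y\ge\beta\theta W''\ge\theta aW''$, and the registers have cap at least $1$.

Next move agent $1$. The registers have cap $a+\tau(1-a)$ and stay healthy, while $b_1$ is infected by (D.1). In the following epoch move $b_3$ to its cap, which is at most $\beta$. Agent $b_2$ is infected at the end of this epoch.

Wait for two epochs. In the first, $b_3$ is infected, because its cap has dropped. In the second, $e_0$ stays healthy, because $Y_{e_0}\ge\beta\theta W_0\ge\theta X_{e_0}$. By Lemma 2.2, no further infection can occur until $b_3$ moves again.

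**Step 2: writing the solution.** Make the register moves of Lemma C.2(b). Then $\Phi_1>0$ and $\Phi_2=0$. Next move every healthy agent except the registers, the gates, the judges and $H,H'$. All these movers take action $1$.

**Step 3: checking the solution.** Move $b_3$, and call this epoch $T-1$. Afterwards move gate $j$ in epoch $T+6+3j$, move the judge with slot $k$ in epoch $T+k$, and wait in all other epochs. These instructions do not conflict.

We verify the timetable by induction on time. By Proposition B.1(b), each head stays healthy with action $1$ until its core agent is infected.

*Spine.* Agent $e_0$ is infected at time $T$ by (R2). For $k\ge1$, agent $e_k$ is first exposed at time $T+k-1$ and is infected at time $T+k$, again by (R2).

*Registers.* They have no cause of infection before epoch $T+6$. In that epoch $Y_i\le3\delta$. If $a>0$, then $X_i\ge1-3\delta$, and (C.1) gives
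$$c_i\le\frac{\tau}{1-3\delta}<a+\tau(1-a)\le x_i.$$
If $a=0$, then $c_i\le\tau(1+3\delta\varepsilon)<\tau(1+\varepsilon)\le x_i$. So all registers are infected at time $T+7$.

*Gates.* By (R1), a gate is safe while it has action $a$. By (R1) and (R2), its move raises its action to its cap, which is the value in (C.3). The only change it then sees before its closer is infected is the move of the next gate. This increases its $Y$ by less than $w$.

The closer's infection transfers $w$ from $Y$ to $X$. For a last gate, which has no next gate, it transfers a positive amount. So each gate is infected exactly one epoch after its closer.

*Detectors.* They are safe before epoch $T+\ell+6$ by (R1), and in the next three epochs by (D.2). In epoch $T+\ell+9$ they have
$$Y-\theta X=\mu\Psi_\alpha-(1+\theta)w<0,$$
by the choice of $\mu$ and because $0<z_\sigma<1$. They are infected at time $T+\ell+10$.

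The timetable is met and the whole core is infected. By Proposition B.1(b), a finite continuation infects everybody except $H$ and $H'$. This proves (iii).

Since $H$ and $H'$ are never infected, (iii) implies (ii). Theorem 3.1 is proved. ∎

### D.4. Proof of Corollary 3.2

By the Davis–Putnam–Robinson–Matiyasevich theorem [8], there is an integer polynomial $F(k,x)$ such that the set of $k\in\mathbb N$ for which $F(k,\cdot)$ has an integer zero is undecidable. The polynomials $F(k,\cdot)$ have the same variables and a common degree bound. Theorem 3.1 turns them into networks with one and the same number $n_0$ of agents. An algorithm for (ii) or (iii) on such networks would decide that set. ∎
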